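# The price of full symmetry in kernel quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully symmetric node sets make the weights of kernel quadrature cheap to compute, but it has not been known how much accuracy they give up. Symmetrising a good rule in dimension $d$ can multiply the number of its nodes by $2^d d!$. In this article we determine the true price for the Gaussian kernel. For every dimension, length-scale and fully symmetric measure, a fully symmetric rule with $C^s n$ nodes comes within a factor of two of the minimal worst-case error of $n$ unconstrained nodes. Here $C$ is an absolute constant and $s$ is the largest integer $s\le d$ with $(\mathrm ed/s)^s\le n$. The factor $C^s$ is sharp apart from the value of $C$. In particular, full symmetry never costs more than a fixed power of $n$, and it costs only a constant factor when $n$ is polynomial in $d$.

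## 1. Introduction

Let $\mu$ be a probability measure on $\mathbb R^d$. A quadrature rule
$$Q(f)=\sum_{i=1}^n w_if(x_i)\approx\mu(f)=\int f\,d\mu$$
has nodes $x_i\in\mathbb R^d$ and weights $w_i\in\mathbb R$. In *kernel quadrature* the weights minimise the worst-case error in the reproducing kernel Hilbert space (RKHS) of a kernel $k$. Finding them ordinarily requires solving a dense system of $n$ equations.

Karvonen and Särkkä [10] showed that this system collapses when $k$, $\mu$ and the node set are invariant under permutations and sign changes of coordinates. The node set is then a union of *fully symmetric sets*, each of which carries a single weight. They computed exact weights for fifteen million nodes in this way, and the method was extended in [11]. They left open how the accuracy of such rules compares with that of non-symmetric ones [10, Section 6]. Averaging a rule over the symmetry group does not increase its error, but can multiply the number of nodes by $2^dd!$. The same factor enters the convergence analysis in [10, Section 4.4].

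We know of no better general comparison. The closest results concern polynomial exactness for product measures. There, fully symmetric rules of fixed degree [5, 14] use the optimal order of nodes as $d\to\infty$, and less symmetric rules can improve the constant [8]. Bounds on minimal errors for the Gaussian kernel [7, 9, 13] concern the Gaussian measure. Work on permutation-invariant integrands, such as [17], addresses a different problem, since our integrands have no symmetry.

In this article we answer the question for the Gaussian kernel $\exp(-|x-y|^2/(2\ell^2))$, which is used in all the examples of [10]. Let $e_n(\mu)$ be the minimal worst-case error with $n$ arbitrary nodes and $e^{\mathrm{FS}}_n(\mu)$ the corresponding quantity for fully symmetric rules. Define
$$s(n,d)=\max\{s\in\{1,\dots,d\}:(\mathrm ed/s)^s\le n\},$$
with $s(n,d)=1$ if this set is empty. Theorem 4.1 states that there is an absolute constant $C$ such that
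$$e^{\mathrm{FS}}_N(\mu)\le 2e_n(\mu)\qquad\text{whenever}\qquad N\ge C^{s(n,d)}\,n.$$
This holds for all $n$, $d$ and $\ell$ and for every fully symmetric $\mu$, with no assumptions on smoothness, tails or product structure. Theorem 4.2 shows that a factor exponential in $s(n,d)$ is necessary. The upper bound has the following consequences:

- The factor $2^dd!$ can always be replaced by $C^d$.
- For $n\ge2$ one can take $N\le n^{C'}$ with $C'$ absolute. Thus a family of fully symmetric integration problems is polynomially tractable only if it is so for fully symmetric rules.
- If $n\le d^p$, the factor is bounded in terms of $p$ alone. It is $n^{o(1)}$ whenever $n\to\infty$ and $(\log n)/d$ tends to zero or infinity.

The main idea appears in Section 3. A large fully symmetric set either contains many points that the kernel can tell apart, in which case any good rule must pay for them, or it can be replaced by points with many repeated coordinates. An entropy argument shows that these alternatives match up to a factor $C^d$. In Section 4 we apply this to at most $32s(n,d)$ coordinates at a time.

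Our results concern minimal errors. The constants are large, the nodes may cluster and leave the support of $\mu$, and we make no claim about numerical stability.

## 2. Kernel quadrature and the Gaussian kernel

This section fixes notation and collects the tools we need. The letter $C$ denotes constants that may change from line to line. They may depend on fixed kernel parameters and exponents, but never on the dimension, the measure or the number of points.

### 2.1. Worst-case errors and full symmetry

For $c>0$, let $\mathcal H_c$, with norm $\|\cdot\|_c$, be the RKHS of $k_c(x,y)=\exp(-c|x-y|^2)$. Dilations preserve full symmetry, so we may take the quadrature kernel to be $k=k_1$.

A finite signed measure $\rho$ has the kernel mean $k_\rho=\int k(\cdot,x)\,d\rho(x)$. Identifying rules with measures, the worst-case error is $e(Q)=\|k_{\mu-Q}\|_1$. Its minimum over the weights for a node set $X$ equals
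$$\sup\{|\mu(f)|:\|f\|_1\le1,\ f|_X=0\}.\tag{2.1}$$
The *power function*, or Gaussian process posterior standard deviation, is
$$\sigma_{X,c}(x)=\sup\{|f(x)|:\|f\|_c\le1,\ f|_X=0\}.$$
It is the distance from $k_c(\cdot,x)$ to the span of $k_c(\cdot,y)$, $y\in X$.

The fully symmetric set $[\lambda]$ consists of all points obtained from $\lambda\in\mathbb R^d$ by permuting coordinates and changing signs. We call a union of such sets *invariant*. A function or measure is *fully symmetric* if these operations leave it unchanged. We define $e_n(\mu)$ as the infimum of (2.1) over all $X\subset\mathbb R^d$ with $\#X\le n$, and $e_n^{\mathrm{FS}}(\mu)$ as the infimum over the invariant ones. For fully symmetric $\mu$ and invariant $X$, the optimal weights are constant on each fully symmetric set [10, Section 3.4].

### 2.2. Spaces of Gaussian kernels

The functions
$$\big((2c)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha \mathrm e^{-c|x|^2},\qquad\alpha\in\mathbb N_0^d,\tag{2.2}$$
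form an orthonormal basis of $\mathcal H_c$. The space consists of the entire functions, real on $\mathbb R^d$, for which
$$\|f\|_c^2=(2c/\pi)^d\int_{\mathbb C^d}|f(z)|^2\mathrm e^{-4c|\operatorname{Im}z|^2}\,dz\tag{2.3}$$
is finite; see [16]. Every orthonormal system $(u_i)$ satisfies $\sum_i|u_i(z)|^2\le \mathrm e^{4c|\operatorname{Im}z|^2}$.

For entire $g$, real on $\mathbb R^d$, put $\|g\|_{b,\infty}=\sup_z|g(z)|\mathrm e^{-2b|\operatorname{Im}z|^2}$. The product rule for reproducing kernels and (2.3) give, respectively,
$$\|fg\|_{c+b}\le\|f\|_c\|g\|_b,\qquad \|fg\|_{c+b}\le(1+b/c)^{d/2}\|f\|_c\|g\|_{b,\infty}.\tag{2.4}$$

Let $q(x)\in\mathbb Z^d$ be obtained by rounding each coordinate to the nearest integer, with ties rounded towards zero. This map commutes with permutations and sign changes. We call $\square_p=q^{-1}(p)$ a *cell*. The window $\omega_p=k_1(\cdot,p)$ is at least $\mathrm e^{-d/4}$ on $\square_p$. Since $|\omega_p(z)|=\mathrm e^{-|\operatorname{Re}z-p|^2+|\operatorname{Im}z|^2}$, formula (2.3) yields
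$$\sum_{p\in\mathbb Z^d}\|f\omega_p\|_{c+1}^2\le C^d\|f\|_c^2.\tag{2.5}$$

Define a positive operator $S_p$ on $\mathcal H_c$ by letting $\langle f,S_pf\rangle$ be the integral of $|f|^2$ over the polydisc of radius 2 about $p$. The sub-mean value inequality, the bound for orthonormal systems and (2.3) give
$$\max_{|z_i-p_i|\le1}|f(z)|^2\le\langle f,S_pf\rangle,\qquad \operatorname{tr}S_p\le C^d,\qquad\sum_pS_p\le C^d\,\mathrm{Id}.\tag{2.6}$$

A function *vanishes to order $m$* at a point if all its derivatives of total order less than $m$ vanish there. The next lemma is a quantitative version of the Waldschmidt–Skoda argument [15]. It uses the Ohsawa–Takegoshi theorem in the manner of Demailly [3].

**Lemma 2.1.** *Let $X\subset\mathbb R^d$ be finite and let $j\ge2b/c$ be an integer. If $\|f\|_b\le1$ and $f$ vanishes to order $jd$ on $X$, then $|f(x)|\le(2^{d/2}\sigma_{X,c}(x))^j$ for all $x\in\mathbb R^d$.*

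*Proof.* We may assume that $x=0$ and $f(0)\ne0$. The function $u=(2/j)\log|f|$ is plurisubharmonic and satisfies $u(z)\le2c|\operatorname{Im}z|^2$.

We use the sharp Ohsawa–Takegoshi theorem of Błocki and Guan–Zhou in the following special case of [1, Theorem 3.1]. If $\phi$ is plurisubharmonic on a ball $B$ centred at $0$ and $\phi(0)$ is finite, there is a holomorphic $F$ on $B$ with $F(0)=1$ and $\int_B|F|^2\mathrm e^{-\phi}\le\operatorname{vol}(B)\mathrm e^{-\phi(0)}$.

Apply this to $\phi(z,w)=u(z)$ on the ball of radius $(M/c)^{1/2}$ in $\mathbb C^d\times\mathbb C^M$. The sub-mean value inequality in $w$ gives
$$\int|F(z,0)|^2\mathrm e^{-u(z)}\big(1-c|z|^2/M\big)_+^M\,dz\le(\pi/c)^d\mathrm e^{-u(0)}.$$
Let $M\to\infty$. By Montel's theorem and Fatou's lemma there is an entire $g$ with $g(0)=1$ and $\int|g|^2\mathrm e^{-u-c|z|^2}\le(\pi/c)^d\mathrm e^{-u(0)}$.

Near $y\in X$, the function $\mathrm e^{-u}$ dominates a multiple of the non-integrable function $|z-y|^{-2d}$. Hence $g$ vanishes on $X$. Let $\tilde g(x)=\mathrm e^{-c|x|^2/2}\operatorname{Re}g(x)$ on $\mathbb R^d$. By (2.3) and the bound on $u$, we have $\|\tilde g\|_c^2\le2^d\mathrm e^{-u(0)}$. Therefore $1=\tilde g(0)^2\le\sigma_{X,c}(0)^2\,2^d|f(0)|^{-2/j}$. ∎

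### 2.3. Separated sets

Let $(v_x)_{x\in Z}$ be a finite family in a Hilbert space and let $\theta\colon Z\to(0,\infty)$. A set $Y\subset Z$ is *$\theta$-separated* if each $v_y$, $y\in Y$, has distance at least $\theta(y)$ from the span of the others. Equivalently, there are vectors $L_y$ with $\langle L_y,v_{y'}\rangle=\delta_{yy'}$ and $\|L_y\|\le1/\theta(y)$. The dual basis in the span of the $v_y$ is then such a system. "Separated in $\mathcal H_c$" refers to $v_x=k_c(\cdot,x)$.

**Lemma 2.2.**

(a) *There is a $\theta$-separated $Y$ such that, for every $x\in Z$ and every vector $f$,*
$$|\langle f,v_x\rangle|\le\theta(x)\Big(\|f\|+\sum_{y\in Y}\frac{|\langle f,v_y\rangle|}{\theta(y)}\Big).$$

(b) *If $Y$ is $\theta$-separated and a subspace $V$ satisfies $\operatorname{dist}(v_y,V)\le\theta(y)/2$ for all $y\in Y$, then $\#Y\le2\dim V$.*

*Proof.* (a) This is the classical maximal volume argument. Choose $Y$, among subsets of all sizes, to maximise the volume spanned by the vectors $v_y/\theta(y)$, where the empty set has volume one. Deleting a point cannot increase the volume, so $Y$ is separated. Write $v_x/\theta(x)=\sum_ya_yv_y/\theta(y)+r$ with $r$ orthogonal to the $v_y$. Adding $x$ to $Y$ shows that $\|r\|\le1$, and exchanging $y$ for $x$ shows that $|a_y|\le1$.

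(b) Let $(L_y)$ be the dual basis in $W=\operatorname{span}\{v_y\}$, and let $P_V,P_W$ be the orthogonal projections. Then
$$\#Y=\sum_y\langle L_y,v_y\rangle=\operatorname{tr}(P_WP_V)+\sum_y\langle L_y,v_y-P_Vv_y\rangle\le\dim V+\#Y/2.\qquad∎$$

## 3. Selection of the fully symmetric sets

This section shows that an invariant set of $C^dm$ points can match the pointwise accuracy of any $m$-dimensional approximation. We first treat a single fully symmetric set and then choose the generators.

### 3.1. Compression of a single fully symmetric set

The weights in the next proof are those of the entropy splitting of Csiszár, Körner, Lovász, Marton and Simonyi [2].

**Lemma 3.1.** *Let $\lambda\in\mathbb R^d$, $c>0$ and $0<\eta\le1/2$. There are a set $Y\subset[\lambda]$ that is $\eta^{2d}$-separated in $\mathcal H_{2c}$ and an invariant set $X$ such that*
$$\#X\le C^d\,\#Y\qquad\text{and}\qquad\sigma_{X,c}(\lambda)\le(3\eta)^d.$$

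*Proof.* Call $U\subset\{1,\dots,d\}$ *independent* if it has an ordering in which each univariate translate $k_{2c}(\cdot,\lambda_i)$, $i\in U$, has distance greater than $\eta$ from the span of its predecessors. Singletons are independent.

Choose a probability distribution on independent sets that maximises $\prod_ia_i$, where $a_i=\Pr(i\in U)$. All $a_i$ are positive. Put $b_i=1/(da_i)$ and $D=\prod_ib_i^{-1}$. Differentiating $\sum_i\log a_i$ in the direction of a point mass gives
$$\sum_{i\in U}b_i\le1\quad\text{for every independent }U.\tag{3.1}$$
We compare both $\#Y$ and $\#X$ with $D$.

*The set $Y$.* Draw $U_1,\dots,U_d$ independently from the optimal distribution. The expected number of permutations $\tau$ with $\tau(l)\in U_l$ for all $l$ is $d!\prod_ia_i\ge \mathrm e^{-d}D$. Fix an outcome with at least this many. The values $\lambda_i$ within an independent set are distinct, so these permutations give a set $Y_0\subset[\lambda]$ of at least $\mathrm e^{-d}D$ points $(\lambda_{\tau(1)},\dots,\lambda_{\tau(d)})$.

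Order $Y_0$ lexicographically, using the orderings of the $U_l$. For each point, the tensor product of the univariate Gram–Schmidt vectors is orthogonal to the kernel translates at all earlier points. Its inner product with the translate at the point itself exceeds $\eta^d$. Hence the translates at $Y_0$ span a volume of at least $\eta^{d\#Y_0}$.

Let $Y\subset Y_0$ be the maximiser from the proof of Lemma 2.2(a), with $\theta=\eta^{2d}$. The translates are unit vectors, so $\theta^{-\#Y}\ge\eta^{d\#Y_0}\theta^{-\#Y_0}$. Thus $\#Y\ge\#Y_0/2\ge \mathrm e^{-d}D/2$.

*The set $X$.* Relabel the coordinates so that $b_1\ge\dots\ge b_d$. Go through $i=1,\dots,d$ and accept $i$ if its translate has distance greater than $\eta$ from the span of those already accepted. The accepted set $U$ is independent. The sets $\Gamma_i=\{\lambda_u:u\in U,\ u\le i\}$ satisfy $\sigma_{\Gamma_i,2c}(\lambda_i)\le\eta$.

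Let $X_0$ be the smallest invariant set containing $\Gamma=\Gamma_1\times\dots\times\Gamma_d$. Every permutation of a point of $\Gamma$ has the form $(\lambda_{u_1},\dots,\lambda_{u_d})$ with $u_l\in U$ and $\prod_lb_{u_l}\ge1/D$. By (3.1), these products sum to at most one over $U^d$. Therefore $\#X_0\le2^dD$.

In the univariate space $\mathcal H_c$, let $\mathcal I_{i,j}$ consist of the functions vanishing to order $j$ on $\Gamma_i$. Let $v_{i,j}$ be the component of $k_c(\cdot,\lambda_i)$ in $\mathcal I_{i,j}\ominus\mathcal I_{i,j+1}$. Lemma 2.1 in one dimension gives $\|v_{i,j}\|\le(\sqrt2\eta)^j$. Moreover, $v_{i,j}$ represents a combination of derivatives of order at most $j$ on $\Gamma_i$.

The translate $k_c(\cdot,\lambda)$ is the orthogonal sum of the products $v_{1,j_1}\otimes\dots\otimes v_{d,j_d}$. A unit vector $f$ vanishing to order $d$ on $X_0$ is orthogonal to those with $|j|<d$. Hence
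$$f(\lambda)^2\le\sum_{|j|\ge d}(2\eta^2)^{|j|}\le(4\eta^2)^d\sum_{j\in\mathbb N_0^d}2^{-|j|}=(8\eta^2)^d.$$

Finally, put $X=X_0+h\{\beta\in\mathbb Z^d:\sum_i|\beta_i|<d\}$. This set is invariant and has at most $8^d\#X_0$ points. As $h\to0$, finite differences on $X$ converge in the dual norm to all derivatives of order less than $d$ on $X_0$. So $\sigma_{X,c}(\lambda)\le(3\eta)^d$ for small $h$. ∎

### 3.2. Selection of the generators

**Theorem 3.2.** *Let $b,c,R>0$. Let $Z\subset\mathbb R^d$ be a finite invariant set that meets at most $m$ cells, and let $\Phi\colon Z\to(0,1]$ be fully symmetric. Suppose that a subspace $V\subset\mathcal H_b$ of dimension at most $m$ satisfies $\operatorname{dist}(k_b(\cdot,x),V)\le\Phi(x)$ on $Z$. Then there is an invariant set $X$ with*
$$\#X\le C^dm\qquad\text{and}\qquad\sigma_{X,c}(x)\le\big(\mathrm e^{-d}\Phi(x)\big)^R\quad\text{for }x\in Z,$$
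*where $C$ depends only on $b$, $c$ and $R$.*

*Proof.* Write $\Psi=\mathrm e^{-d}\Phi$.

*Step 1: Amplification.* We claim that for any fixed $c',R'>0$ there is a subspace $V'\subset\mathcal H_{c'}$ with
$$\dim V'\le C^dm\qquad\text{and}\qquad\operatorname{dist}(k_{c'}(\cdot,x),V')\le\Psi(x)^{R'}\ \text{ on }Z.\tag{3.2}$$
Lemma 2.2 with $\theta=2\Phi$ gives a set $X_0$ of at most $2m$ points with $\sigma_{X_0,b}\le2\Phi$ on $Z$. Fix an integer $j\ge\max\{2c'/b,\,2c',\,13R'\}$. Let $V'$ be spanned by the representers of all derivatives of order less than $jd$ at $X_0$ and at the centres of the cells meeting $Z$. Its dimension is at most $3m\binom{jd+d}{d}\le C^dm$.

Let $f\perp V'$ be a unit vector and $x\in Z$. Lemma 2.1 gives $|f(x)|\le(\mathrm e^{2d}\Phi(x))^j$. Next expand $f$ in the basis (2.2) translated to $q(x)$. With $t=2c'|x-q(x)|^2\le c'd/2$,
$$f(x)^2\le \mathrm e^{-t}\sum_{i\ge jd}t^i/i!\le \mathrm e^{(\mathrm e-1)t-jd}\le \mathrm e^{-jd/2}.$$
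Multiplying the first bound by the sixth power of the second gives $|f(x)|^{13}\le\Psi(x)^j$. This proves (3.2).

*Step 2: Generators.* Let $B>0$ be an exponent to be fixed in Step 4. We write $C_0$ for constants that depend only on $c$, and in particular not on $B$.

Let $v_x$ be the average of $k_{2c+1}(\cdot,y)$ over $y\in[x]$. Apply Lemma 2.2(a) with $\theta(x)=(\#[q(x)])^{-1/2}\Psi(x)^B$. We obtain generators $\lambda^1,\dots,\lambda^J\in Z$ of distinct fully symmetric sets such that
$$|f(x)|\le\theta(x)\Big(\|f\|_{2c+1}+\sum_{j=1}^J\frac{|f(\lambda^j)|}{\theta(\lambda^j)}\Big)\tag{3.3}$$
for all fully symmetric $f\in\mathcal H_{2c+1}$ and all $x\in Z$. Put $\Psi_j=\Psi(\lambda^j)$.

The dual basis function $L_j$ is fully symmetric, equals one on $[\lambda^j]$ and vanishes on the other $[\lambda^i]$. For $y\in[\lambda^j]$ and $p=q(y)$, put $L_y=L_j\omega_p/\omega_p(y)$. In (2.5) applied to $L_j$, the terms indexed by $[p]$ are equal. This cancels the factor $\#[p]$ in the bound on $\|L_j\|^2$, so
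$$L_y(y)=1,\qquad L_y=0\text{ on }[\lambda^i]\text{ for }i\ne j,\qquad\|L_y\|_{2c+2}\le C_0^d\Psi_j^{-B}.\tag{3.4}$$

Fix $p$. For each $j$ with $q(\lambda^j)\in[p]$, choose $y_j\in[\lambda^j]\cap\square_p$. By (3.4), orthonormalising the translates $k_{2c+2}(\cdot,y_j)$ produces functions $u_j$ with $u_j(y_j)\ge C_0^{-d}\Psi_j^B$. By (2.6), $\sum_ju_j(y_j)^2\le\operatorname{tr}S_p$. Hence
$$\sum_{j:\,q(\lambda^j)\in[p]}\Psi_j^{2B}\le C_0^d.\tag{3.5}$$

*Step 3: Nodes.* Apply Lemma 3.1 to $\lambda^j$ with $\eta=\Psi_j^{2B/d}/3$, obtaining $X_j$ and $Y_j$. Let $X=\bigcup_jX_j$. Then $\sigma_{X,c}(\lambda^j)\le\Psi_j^{2B}$.

For $y\in Y_j$, multiply $L_y$ by the dual basis function of $y$ with respect to $Y_j$. The product equals one at $y$ and vanishes on the rest of $\bigcup_iY_i$. By (2.4) its norm in $\mathcal H_{4c+2}$ is at most $C_0^d\Psi_j^{-5B}$. Since $\Psi\le \mathrm e^{-d}$, the set $\bigcup_iY_i$ is $2\Psi^{R'}$-separated in $\mathcal H_{4c+2}$ for some $R'$ depending only on $B$ and $c$. By (3.2) and Lemma 2.2(b),
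$$\#X\le C^d\sum_j\#Y_j\le C^dm.$$

*Step 4: Accuracy.* The function $F=\sigma_{X,c}^2$ is fully symmetric. It equals $\sum_iu_i^2$ for an orthonormal basis $(u_i)$ of the functions in $\mathcal H_c$ that vanish on $X$. It is therefore entire, with $\|F\|_{2c,\infty}\le1$.

Fix $x\in Z$. Put $p=q(x)$, $\Omega=\sum_{r\in[p]}\omega_r$ and $f=F\Omega$. Since $\|\Omega\|_1^2\le2^d\#[p]$, (2.4) gives $\|f\|_{2c+1}\le C_0^d(\#[p])^{1/2}$.

To bound the sum in (3.3), let $w(p',p)=\sum_{r\in[p]}\mathrm e^{-|p'-r|^2/2}$. Then $w\le3^d$ and $\Omega\le \mathrm e^{d/4}w(p',p)$ on $\square_{p'}$. Also $\#[p']\,w(p',p)=\#[p]\,w(p,p')$. We use $F(\lambda^j)\le\Psi_j^{4B}$ and (3.5), and sum over the fully symmetric subsets $[p']$ of $\mathbb Z^d$:
$$\begin{aligned}\sum_j\frac{f(\lambda^j)}{\theta(\lambda^j)}&\le C_0^d\sum_{[p']}(\#[p'])^{1/2}w(p',p)=C_0^d(\#[p])^{1/2}\sum_{[p']}\big(w(p,p')w(p',p)\big)^{1/2}\\&\le C_0^d(\#[p])^{1/2}\sum_{r\in\mathbb Z^d}\mathrm e^{-|p-r|^2/4}\le C_0^d(\#[p])^{1/2}.\end{aligned}$$
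As $\Omega(x)\ge \mathrm e^{-d/4}$, inequality (3.3) yields $F(x)\le C_0^d\Psi(x)^B$. Taking $C_0\ge1$ and $B=2R+\log C_0$ completes the proof. ∎

The theorem has a direct consequence for Gaussian process regression.

**Corollary 3.3.** *Let $K$ be compact and invariant, and let $0<\varepsilon\le1/2$. If some design of $n$ points has $\sigma_{\cdot,1}\le\varepsilon$ on $K$, then so does an invariant design of at most $C^dn$ points.*

*Proof.* Let $u_1,\dots,u_n$ be an orthonormal basis of the span $V$ of the kernel translates at the design. If $x\in K\cap\square_p$, then $3/4\le\sum_iu_i(x)^2\le\sum_i\langle u_i,S_pu_i\rangle$. By (2.6), $K$ meets at most $C^dn$ cells. Apply Theorem 3.2 with $\Phi=\varepsilon$ and $b=c=R=1$ to a sufficiently fine invariant net of $K$. This suffices because $|\sigma_{X,1}(x)-\sigma_{X,1}(y)|\le\|k(\cdot,x)-k(\cdot,y)\|_1$. ∎

## 4. The price of full symmetry

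We can now state and prove the main results. Both hold for every length-scale.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $n,d\ge1$ and every fully symmetric probability measure $\mu$ on $\mathbb R^d$,*
$$e_N^{\mathrm{FS}}(\mu)\le2e_n(\mu)\qquad\text{whenever}\qquad N\ge C^{s(n,d)}n.$$

**Theorem 4.2.** *There is an absolute constant $s_0$ with the following property. If $s=s(n,d)\ge s_0$, then there is a fully symmetric probability measure $\mu$ on $\mathbb R^d$, with a smooth density, such that*
$$e_N^{\mathrm{FS}}(\mu)>2e_n(\mu)\qquad\text{whenever}\qquad N<2^{\lfloor s/6400\rfloor-2}\,n.$$

### 4.1. Decomposition by active variables

In Sections 4.1 and 4.2, $\mu$ is fully symmetric and finitely supported, $Q$ is an $n$-node rule with $e(Q)\le\varepsilon$ for some $\varepsilon>0$, and $s=s(n,d)$.

For a signed measure $\rho$, define the operator $T_\rho$ on $\mathcal H_{1/2}$ by $\langle f,T_\rho g\rangle=\int fg\,d\rho$. If $E$ is an orthogonal projection whose range has the reproducing kernel $h_E$, then
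$$\|ET_\rho E\|_{\mathrm{HS}}^2=\iint h_E(x,y)^2\,d\rho(x)\,d\rho(y).$$
In particular, $\|T_\rho\|_{\mathrm{HS}}=\|k_\rho\|_1$. This is the squared-kernel discrepancy identity of Gauthier and Suykens [4]. Since $T_Q$ has rank at most $n$, the Eckart–Young theorem shows that the decreasingly ordered eigenvalues $\tau_j$ of any compression $ET_\mu E$ satisfy
$$\sum_{j>n}\tau_j^2\le\varepsilon^2.\tag{4.1}$$

For $A\subset\{1,\dots,d\}$ we define three orthogonal projections by listing the basis functions (2.2) in their ranges:

- $P_A$ on $\mathcal H_1$: $\alpha_i$ is positive and even for $i\in A$, and zero otherwise.
- $E_A$ on $\mathcal H_{1/2}$: $\alpha_i$ is odd for $i\in A$, and zero otherwise.
- $\Pi_A$ on $\mathcal H_{1/2}$: $\alpha_i$ is odd for $i\in A$, and even otherwise.

Apart from the Gaussian factors, their kernels are $\prod_{i\in A}(\cosh2x_iy_i-1)$, $\prod_{i\in A}\sinh x_iy_i$ and $\prod_{i\in A}\sinh x_iy_i\prod_{i\notin A}\cosh x_iy_i$. The identities $\cosh2t-1=2\sinh^2t$ and $\cosh^2t=1+\sinh^2t$ give
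$$\|P_Ak_\rho\|_1^2=2^{|A|}\|E_AT_\rho E_A\|_{\mathrm{HS}}^2,\qquad\|\Pi_IT_\rho\Pi_I\|_{\mathrm{HS}}^2=\sum_{A\supset I}2^{-|A|}\|P_Ak_\rho\|_1^2.\tag{4.2}$$

The first lemma shows that components with many active variables may be ignored.

**Lemma 4.3.** $\sum_{|A|>32s}\|P_Ak_\mu\|_1^2\le2\varepsilon^2$.

*Proof.* We may assume that $u=d/s>32$. The function $t\mapsto(\mathrm ed/t)^t$ increases on $(0,d]$, so $n<(\mathrm eu/2)^{2s}$. For $8s\le i\le d-8s$ it follows that
$$\binom di\ge(u/8)^{8s}\ge(64u^2)^s\ge4n.$$
Let $\Pi$ be the sum of the $\Pi_I$ with $8s\le|I|\le d-8s$. By symmetry, $\Pi T_\mu\Pi$ is block diagonal, and blocks with equal $|I|$ are unitarily equivalent. Its largest eigenvalue therefore has multiplicity at least $4n$. By (4.1) and (4.2),
$$\varepsilon^2\ge\tfrac34\|\Pi T_\mu\Pi\|^2_{\mathrm{HS}}=\tfrac34\sum_A\|P_Ak_\mu\|_1^2\,\Pr\big(8s\le|I_A|\le d-8s\big),$$
where $I_A$ is a uniformly random subset of $A$. If $|A|>32s$, this event contains $|A|/4\le|I_A|\le3|A|/4$, which has probability at least $7/8$ by Chebyshev's inequality. ∎

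### 4.2. Nodes for a fixed number of active variables

Put $\beta_a^2=\sum_{|A|=a}\|P_Ak_{\mu-Q}\|_1^2$, so that $\sum_a\beta_a^2\le\varepsilon^2$.

**Lemma 4.4.** *Let $1\le a\le d$ and $A=\{1,\dots,a\}$. There is an invariant set $X_a\subset\mathbb R^a$ with $\binom da\#X_a\le C^an$ such that every unit vector $f$ in the range of $P_A$ that vanishes on $X_a\times\{0\}$ satisfies*
$$\binom da\mu(f)^2\le\tfrac32\beta_a^2+2^{-a-2}\varepsilon^2.$$

*Proof.* Put $m=n/\binom da$, $\delta=1/54$ and $\gamma=\delta4^{-a}\varepsilon/\sqrt n$. We split the measure into a diffuse part, which is ignored, and a concentrated part, to which Theorem 3.2 applies.

*Step 1: Spectral bounds.* Let $E=\sum_{|A'|=a}E_{A'}$, $T=ET_\mu E$ and $U=ET_QE$. The operator $T$ is a direct sum of $\binom da$ copies of $T_0=E_AT_\mu E_A$. Let $G$ be its spectral projection for $[0,\varepsilon/\sqrt n]$, and let $G_0$ be the block of $G$ belonging to $T_0$. By (4.1), at most $2n$ eigenvalues of $T$ exceed $\varepsilon/\sqrt n$, and $\|GT\|_{\mathrm{HS}}^2\le2\varepsilon^2$. Thus, on the range of $E_A$,
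$$\dim\ker G_0\le2m,\qquad\|G_0T_0\|_{\mathrm{HS}}^2\le2\varepsilon^2\big/\tbinom da.\tag{4.3}$$

The operator $W=G\min(T,\gamma)$ is block diagonal and has norm at most $\gamma$. The operator $GUG$ has rank at most $n$ and Hilbert–Schmidt norm at most $(1+\sqrt2)\varepsilon$. Using (4.2),
$$\|W\|_{\mathrm{HS}}^2\le\operatorname{tr}(WT)=\operatorname{tr}\big(W(T-U)\big)+\operatorname{tr}(WGUG)\le2^{-a/2}\beta_a\|W\|_{\mathrm{HS}}+\tfrac52\gamma\sqrt n\,\varepsilon.$$
Hence $\|W\|_{\mathrm{HS}}^2\le2^{-a}\beta_a^2+5\gamma\sqrt n\,\varepsilon$. Adding $2n\gamma^2$ for the large eigenvalues gives
$$2^a\tbinom da\|\min(T_0,\gamma)\|_{\mathrm{HS}}^2\le\beta_a^2+7\delta2^{-a}\varepsilon^2.\tag{4.4}$$

*Step 2: Reduction to $\mathbb R^a$.* Let $\nu$ be the image of $\exp(-\sum_{i>a}x_i^2)\,d\mu(x)$ under projection onto the first $a$ coordinates. Setting the other coordinates to zero identifies the range of $E_A$ with the space $O\subset\mathcal H_{1/2}(\mathbb R^a)$ of functions odd in each variable. We have $\langle g,T_0g\rangle=\nu(g^2)$. In the same way, $f$ becomes a unit vector of $\mathcal H_1(\mathbb R^a)$ divisible by $x_1^2\cdots x_a^2$, and $\mu(f)$ becomes $\nu(f)$. Atoms of $\nu$ with a zero coordinate contribute to neither, so we delete them.

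Let $o_x$ represent evaluation at $x$ in $O$, and put
$$r(x)=\|o_x\|=\prod_i\big((1-\mathrm e^{-2x_i^2})/2\big)^{1/2},\qquad\varphi(x)=\|G_0o_x\|/r(x),\qquad d\tilde\nu=r^2d\nu.$$
All three are fully symmetric, and $r(x)$ is within a factor $2^a$ of $\prod_i\min(|x_i|,1)$. For $g\in O$, the maximum principle applied to $g/\prod_{i:p_i=0}z_i$ and (2.6) give
$$g(x)^2\le C^ar(x)^2\langle g,S_pg\rangle\qquad(x\in\square_p).\tag{4.5}$$

Let $T_{(p)}$ be the part of $T_0$ coming from $\square_p$. Taking $g=G_0o_x$ in (4.5) and integrating gives
$$\int_{\square_p}\varphi^4d\tilde\nu\le C^a\operatorname{tr}(S_pG_0T_{(p)}G_0)\le C^a\|G_0T_{(p)}G_0\|_{\mathrm{HS}}.$$
Positive operators have non-negative Hilbert–Schmidt inner products. So (4.3) implies
$$\sum_p\Big(\int_{\square_p}\varphi^4d\tilde\nu\Big)^2\le C^a\varepsilon^2\big/\tbinom da.\tag{4.6}$$

*Step 3: Light cells.* Call a cell *light* if its $\tilde\nu$-measure is at most $C_1^{-a}\gamma$, and *heavy* otherwise. Let $T_{\mathrm L}\le T_0$ be the part of $T_0$ coming from light cells. By (4.5) and (2.6), $\|T_{\mathrm L}\|\le\gamma$ if the absolute constant $C_1$ is large enough. The min-max principle then gives $\|T_{\mathrm L}\|_{\mathrm{HS}}\le\|\min(T_0,\gamma)\|_{\mathrm{HS}}$. By (4.2), applied to the corresponding part of $\mu$, and (4.4),
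$$\tbinom da\Big(\int_{\text{light cells}}f\,d\nu\Big)^2\le\beta_a^2+7\delta2^{-a}\varepsilon^2.\tag{4.7}$$

*Step 4: Heavy cells.* Let $Z$ be the invariant set of atoms of $\nu$ in heavy cells. If it is empty, take $X_a=\emptyset$. Otherwise we verify the hypotheses of Theorem 3.2.

First we count the cells. Let $(u_i)$ be an orthonormal basis of $\ker G_0$. If $\square_p$ contains an atom $x$ with $\varphi(x)\le1/2$, then (4.5) gives
$$3/4\le r(x)^{-2}\sum_iu_i(x)^2\le C^a\sum_i\langle u_i,S_pu_i\rangle.$$
By (2.6) and (4.3), there are at most $C^am$ such cells. Every other heavy cell has $\int_{\square_p}\varphi^4d\tilde\nu\ge C_1^{-a}\gamma/16$, so by (4.6) there are at most $C^am$ of these as well.

Next we construct the subspace. The odd entire function $\chi(z)=\int_0^z\mathrm e^{-t^2/4}dt$ satisfies $\|\chi\|_{1/4,\infty}\le C$, and $|\chi(x)|\ge\min(|x|,1)/2$ on $\mathbb R$. Write a unit vector $g\in\mathcal H_{1/4}(\mathbb R^a)$ as $\sum_{I\subset A}g_I$, where $g_I$ is even in the variables in $I$ and odd in the others. By (2.4), $\tilde g_I=g_I\prod_{i\in I}\chi(x_i)$ lies in $O$ and has norm at most $C^a$.

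Requiring every $\tilde g_I$ to lie in the range of $G_0$ imposes at most $2^{a+1}m$ bounded linear conditions on $g$. Under these conditions $|\tilde g_I(x)|\le C^ar(x)\varphi(x)$, and hence $|g(x)|\le C_2^a\varphi(x)$ on $Z$. So the span $V$ of their representers satisfies $\operatorname{dist}(k_{1/4}(\cdot,x),V)\le C_2^a\varphi(x)$.

If $\varphi$ vanishes at some atoms, increase it there so slightly that (4.6) still holds with a larger $C$. Apply Theorem 3.2 in dimension $a$ with $b=1/4$, $c=2$, $\Phi=\min(1,C_2^a\varphi)$ and an absolute exponent $R\ge4$ chosen below. We obtain an invariant $X_a$ with $\#X_a\le C(R)^am$ and
$$\sigma_{X_a,2}\le C^a\mathrm e^{-Ra}\varphi^4\quad\text{on }Z.$$
Replacing $X_a$ by $X_a+h\{\pm1\}^a$ for small $h>0$ changes only the constants. We may therefore assume that no node has a zero coordinate.

If $f$ vanishes on $X_a$, then so does $f_p=f\omega_p/\prod_{i:p_i=0}x_i^2$. The basis (2.2) shows that $\|f_p\|_2\le4^a\|f\omega_p\|_2$. For $x\in Z\cap\square_p$ we conclude that
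$$|f(x)|\le C^a\mathrm e^{-Ra}r(x)^2\varphi(x)^4\|f\omega_p\|_2.$$
Integrate over $Z$ and apply the Cauchy–Schwarz inequality in $p$, together with (2.5) and (4.6):
$$\tbinom da\Big(\int_Zf\,d\nu\Big)^2\le C^a\mathrm e^{-2Ra}\varepsilon^2.$$
Here $C$ does not depend on $R$, so we may fix $R$ to make the right-hand side at most $\delta2^{-a}\varepsilon^2$. Combining this with (4.7) through $(x+y)^2\le\frac32x^2+3y^2$ proves the lemma. ∎

### 4.3. The upper bound

*Proof of Theorem 4.1.* First let $\mu$, $Q$ and $\varepsilon$ be as in Section 4.1. For $I\subset\{1,\dots,d\}$, let $x_I$ denote $x$ with the coordinates outside $I$ set to zero.

For each $A$ with $1\le|A|\le32s$, place a copy of $X_{|A|}$ in the coordinates $A$. Let $X$ consist of the origin and all points $x_I$, where $x$ belongs to such a copy and $I\subset A$. This set is invariant, and
$$\#X\le1+\sum_{a\le\min(32s,d)}2^a\tbinom da\#X_a\le C^sn.$$

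Let $f$ vanish on $X$ and satisfy $\|f\|_1\le1$. After averaging over sign changes, we may assume that $f=\sum_AP_Af$. Inclusion–exclusion gives the anchored decomposition (compare [12])
$$\mathrm e^{|x|^2}P_Af(x)=\sum_{I\subset A}(-1)^{|A\setminus I|}\mathrm e^{|x_I|^2}f(x_I).$$
Thus $P_\emptyset f=0$, and $P_Af$ vanishes on the copy of $X_{|A|}$ for $1\le|A|\le32s$. Lemmas 4.3 and 4.4, symmetry and the Cauchy–Schwarz inequality yield
$$\mu(f)^2\le2\varepsilon^2+\sum_{a=1}^d\big(\tfrac32\beta_a^2+2^{-a-2}\varepsilon^2\big)\le\tfrac{15}4\varepsilon^2.$$

Now let $\mu$ be arbitrary and $\varepsilon>e_n(\mu)$. Choose an $n$-node rule with error less than $\varepsilon$. The kernel mean $k_\mu$ is a limit of kernel means of finitely supported probability measures, and averaging makes these fully symmetric. Take such a measure close enough that the rule still has error at most $\varepsilon$ and the kernel means differ by at most $\varepsilon/20$. For $N\ge C^sn$ we obtain $e_N^{\mathrm{FS}}(\mu)\le(\sqrt{15}/2+1/20)\varepsilon<2\varepsilon$. Let $\varepsilon$ decrease to $e_n(\mu)$. ∎

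### 4.4. The lower bound

The unconstrained rule below uses nodes on random lines through the origin, as do the stochastic spherical-radial rules of [6].

*Proof of Theorem 4.2.* Put $t=\lfloor s/6400\rfloor$ and $D=d-1$, so that $D\ge3200t$.

*Step 1: An example in $\mathbb R^D$.* Let $\mu_0$ be uniform on $\{\pm\eta\}^D$, where $2D\eta^4=\kappa:=t/200$. We omit the common factor $\mathrm e^{-2D\eta^2}$ from all squared norms and inner products.

Let $g$ be the projection of $k_{\mu_0}$ onto the span of the functions $\mathrm e^{-|x|^2}\prod_{i\in A}x_i^2$ with $|A|=t$. It vanishes at all points with fewer than $t$ non-zero coordinates. By (2.2),
$$\varrho:=\|g\|_1^2=\mu_0(g)=\binom Dt(\kappa/D)^t\ge \mathrm e^{-t^2/D}\kappa^t/t!.$$
We show that, for large $t$, some rule with at most $\binom Dt$ nodes has squared error at most $\varrho/30$.

Let $\psi_j(y)$ be the component of $k(\cdot,y)$ with $|\alpha|=2j$ in the basis (2.2). With $y\sim\mu_0$ we have $k_{\mu_0}=\sum_j\mathbb E\psi_j(y)$ and
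$$w_j:=\|\psi_j(y)\|_1^2=\frac{(2D\kappa)^j}{(2j)!},\qquad\|\mathbb E\psi_j(y)\|_1^2\le\frac{\kappa^j}{j!}.$$
The inequality holds because the even moments of a sum of $D$ random signs are at most those of a Gaussian with variance $D$. For $t'=t+\lfloor t^2/D\rfloor$,
$$\sum_{j>t'}\frac{\kappa^j}{j!}\le\frac{\kappa^t}{t!}\,\frac{200^{t-t'}}{199}\le\frac{\mathrm e\varrho}{199}\le\frac\varrho{64}.$$

The ratio $w_j/w_{j-1}$ is at least 2 for $j\le2t$ and at most $D/t$ for $j>t$. Also $(2t)!\ge4^t(t!)^2/(2t+1)$ and $t!\binom Dt\ge(D-t)^t$. Consequently
$$\sum_{j\le t'}w_j\le2(D/t)^{t^2/D}w_t\le2\cdot1.01^t\,\frac{2t+1}{2^t(1-t/D)^{2t}}\binom Dt\varrho\le2(2t+1)\,0.51^t\binom Dt\varrho.$$
Draw $M=\lceil128(2t+1)0.51^t\binom Dt\rceil$ independent samples $y_i$ from $\mu_0$. The expected squared distance between $k_{\mu_0}$ and $M^{-1}\sum_i\sum_{j\le t'}\psi_j(y_i)$ is at most $\varrho/32$. Fix samples that achieve this.

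The function $\psi_j(y)$ is a multiple of the $2j$th derivative of $\tau\mapsto \mathrm e^{\tau^2|y|^2}k(\cdot,\tau y)$ at zero. Finite differences at $2t'+1$ points on each line $\mathbb Ry_i$ therefore give a rule $Q_0$ with squared error at most $\varrho/30$. It has at most $(4t+1)M\le\binom Dt$ nodes once $t$ exceeds an absolute constant.

*Step 2: Copies.* We have $2d\binom Dt\le(\mathrm ed/t)^{2t}\le(\mathrm ed/s)^s\le n$. So $m=\lfloor n/(2d\binom Dt)\rfloor$ is positive and $2dm\binom Dt\ge n/2$.

Take as centres the $2dm$ points at $\pm L,\dots,\pm mL$ on the coordinate axes of $\mathbb R^d$. At each centre place a copy of $\mu_0$ in the hyperplane orthogonal to its axis. The sum $\mu_L$ of the copies is fully symmetric. Using a copy of $Q_0$ at each centre gives
$$e_n(\mu_L)^2\le dm\varrho/15+o(1)\qquad(L\to\infty).$$

Let $X$ be invariant with $\#X<2^{t-2}n\le dm2^t\binom Dt$. Call a centre *served* if the ball of radius $L/3$ around it contains a node with at least $t$ non-zero coordinates orthogonal to its axis. By invariance, such a ball contains at least $\min_{t\le i\le D}2^i\binom Di=2^t\binom Dt$ nodes. The balls are disjoint, so at least $dm$ centres are not served.

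For each such centre $v$, place a copy of $g$ at $v$, extend it along the axis by the Gaussian factor, and multiply by
$$\prod_{y\in X,\ |y-v|>L/3}\Big(1-\frac{\langle x-v,y-v\rangle}{|y-v|^2}\Big).$$
The resulting function $g_v$ vanishes on $X$. The product is a polynomial in $x-v$ of bounded degree that tends to one coefficientwise as $L\to\infty$, uniformly in $X$. Hence $\mu_L(g_v)\to\varrho$ and $\langle g_v,g_{v'}\rangle\to\varrho\,\delta_{vv'}$ uniformly in $X$. Testing (2.1) with $\sum_vg_v$ shows that the squared error on $X$ is at least $dm\varrho-o(1)$.

For large $L$ the ratio of the two minimal errors exceeds 3. Normalise $\mu_L$ and convolve it with a narrow isotropic Gaussian. The convolution changes the kernel mean, and hence all errors, by arbitrarily little. ∎

**Remark 4.5.** Theorem 4.1 fails for general fully symmetric kernels. Let $\bar k$ be the average of $k$ over the symmetry group acting on one argument, and consider $\bar k+\xi k$ with $\xi>0$. Let $\mu$ be uniform on a fully symmetric set of $2^dd!$ points. A single node gives error at most $\sqrt\xi$. However, an invariant set of fewer than $2^dd!$ points lies in the zero set of $\mathrm e^{-|x|^2}\prod_ix_i^2\prod_{i<j}(x_i^2-x_j^2)^2$. This function has a positive integral and a norm bounded independently of $\xi$. For small $\xi$ the full factor $2^dd!$ is therefore needed.

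## 5. Conclusions and discussion

We determined how many additional nodes full symmetry can require in Gaussian kernel quadrature. In the worst case over fully symmetric measures, the factor needed to come within twice the minimal error is exponential in $s(n,d)$, both from above and, for large $s(n,d)$, from below. The factor $2^dd!$ thus reflects the choice of generators rather than the symmetry constraint. The proof also indicates what good generators look like: they have at most $32s(n,d)$ non-zero coordinates, and coordinate values that the kernel cannot resolve are replaced by repeated ones.

Several questions remain open:

- Finding a practical algorithm that selects near-optimal generators and gives numerically stable weights.
- Determining the best base of the exponential, and the price when the error factor two is replaced by a number close to one.
- Deciding whether the bound $C^d$ holds for Matérn and other isotropic kernels and all fully symmetric measures. Our proof relies on the product structure and analyticity of the Gaussian kernel.
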